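# Maximizing Influence with an Unknown Propagation Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization algorithms take the propagation probability $q$ as input, but in the field $q$ has to be measured. We ask how large a pilot study is needed to seed an arbitrary undirected network of $n$ nodes almost optimally. Classical threshold bounds show that order $n$ observed transmissions are enough, which is as many as the campaign itself could produce. We prove that $O(n^{1-2\gamma})$ are enough, for an absolute constant $\gamma>0$, and that order $n^{2/3}$ are necessary. The main step is a theorem about percolation: on every graph, the slope of a connection probability is $O(n^{1/2-c})$ for an absolute constant $c>0$. This is a polynomial improvement on the square-root bound of Moore and Shannon (1956).

## 1 Introduction

An organization that wants to spread information through a community must first learn who is connected to whom, and how readily the message passes along a tie. Wilder, Immorlica, Rice, and Tambe (2018) studied the first task. They showed that on networks with community structure, a small survey locates influential seeds. They also remarked that the guarantee for their algorithm, ARISEN, holds without knowledge of the propagation probability $q$.

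That remark rests on their block model, where the largest communities are good targets throughout the allowed range of $q$. On a general network, a tiny change in $q$ can push one region past its percolation threshold and make the previous best seeds almost worthless. The organization then has to estimate $q$, for instance by delivering the message to some people and recording whether they pass it on. This raises the question: *can $q$ always be learned well enough from a pilot that is much smaller than the population?*

The standard argument stops just short of this. It shows that influence is stable under relative changes in $q$ below $n^{-1/2}$, and measuring $q$ that accurately takes order $n$ transmissions. The exponent $1/2$ cannot be improved for general increasing events, since the majority function attains it. A positive answer therefore requires showing that no graph makes reachability behave like a majority vote.

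We make three contributions. *First*, we formalize the pilot problem and show that a pilot of size $o(n^{2/3})$ can lose half of the optimal influence. *Second*, we prove that every two-terminal connection probability has slope $O(n^{1/2-c})$. *Third*, we deduce that a pilot of size $O(n^{1-2\gamma})$ is essentially as good as knowing $q$, on every graph and for every seed budget. The constants $c$ and $\gamma$ produced by the proof are very small, and we do not determine the optimal exponent.

## 2 Influence maximization after a pilot

**Influence maximization:** We are given an undirected graph $G=(V,E)$ with $n\ge2$ nodes and a budget $K\ge1$. Influence spreads by the independent cascade model (Kempe, Kleinberg, and Tardos 2003). Equivalently, each edge is kept independently with probability $q$, and a node is influenced if its connected component, or *cluster*, contains a seed. Let $f_q(S)$ be the expected number of nodes influenced by $S$, and let $OPT(q)=\max_{|S|\le K}f_q(S)$. We often use the parameter $t=-\ln(1-q)$.

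**Pilots:** The graph is known, but $q\in(0,2/3]$ is not. The algorithm may observe independent transmission attempts, each successful with probability $q$. It has *pilot size* $T$ if it stops no later than the $T$th success. Thus $T$ counts the people activated by the pilot. The bound $2/3$ could be replaced by any constant below $1$.

**Objective:** An algorithm has approximation ratio $\alpha$ on $G$ if its seed set satisfies $\mathbb E f_q(S)\ge\alpha\,OPT(q)$ for every such $q$.

**Hardness result:** A polynomially large pilot is unavoidable, even with one seed.

**Theorem 1.** *There is a family of graphs on which, for $K=1$, every algorithm with pilot size $T=o(n^{2/3})$ has approximation ratio at most $1/2+o(1)$.*

*Proof.* The graph is the disjoint union of a 3-regular graph on $N$ nodes and a star with $\lceil N^{1/3}\rceil$ leaves. Choose $\epsilon\to0$ with $\epsilon N^{1/3}\to\infty$ and $T\epsilon^2\to0$, and put $q_\pm=(1\pm\epsilon)/2$. At both values, the best seed in the star has influence $\Theta(N^{1/3})$.

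At $q_-$, counting paths shows that every node of the 3-regular graph has influence at most
$$1+\sum_{\ell\ge1}3\cdot2^{\ell-1}q_-^\ell\le \frac{3}{2\epsilon}=o(N^{1/3}).$$

At $q_+$, a random 3-regular graph has a cluster of $(6+o(1))\epsilon N$ nodes with high probability (Nachmias and Peres 2010). Fix a 3-regular graph that has a cluster of at least $\epsilon N$ nodes with probability at least $1/2$. Its average node has influence at least $\epsilon^2N/2=\omega(N^{1/3})$.

So the two values of $q$ call for different components, and the wrong component earns $o(OPT)$. The pilot is determined by $T$ independent geometric waiting times and the algorithm's own coins. Its laws under $q_+$ and $q_-$ therefore have relative entropy $O(T\epsilon^2)=o(1)$. At one of the two values, the algorithm picks the wrong component with probability at least $1/2-o(1)$. □

## 3 Related work

Wilder et al. (2018) and Eckles et al. (2022) bound the cost of learning the edges of a network. Uncertainty about propagation probabilities is the subject of robust influence maximization (He and Kempe 2016; Chen et al. 2016; Kalimeris, Kaplun, and Singer 2019). Chen et al. also consider sampling to reduce this uncertainty, and show that relative accuracy of order $1/n$ on each edge suffices. Their model allows a different probability on each directed edge. Ours keeps the single $q$ and undirected ties of Wilder et al.

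Another line of work asks how sharp the threshold of a network can be. Moore and Shannon (1956) proved that at $q=1/2$ a connection probability has slope $O(\sqrt{|E|})$. Hence a network whose threshold has width $1/m$ needs $\Omega(m^2)$ edges. Series-parallel networks need $\Omega(m^{3.27})$ edges (Boppana 1989), while general networks can manage with $O(m^{2.99})$ (Dubiner and Zwick 1992). The same square-root estimate underlies the bound $\nu\ge2/d$ on the finite-size scaling exponent (Chayes et al. 1986). It improves for events that can be decided by examining few edges (Benjamini, Kalai, and Schramm 1999; O'Donnell and Servedio 2007), but that requires information about the particular graph. We know of no earlier improvement of the exponent $1/2$ that holds on all graphs.

Our proof borrows three tools:

- The first is the fluctuation identity of Aizenman, Kesten, and Newman (1987), in the "two-ghost" form of Hutchcroft (2020). Hutchcroft (2021) observed that the resulting bound improves when cluster sizes are assumed to have a power-law tail.
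- The second is the comparison of a bounded exploration at two nearby parameters, which goes back to Newman (1986).
- The third is Hutchcroft's (2021) tail bound for the largest cluster.

The new step is a recursion that turns a gain at one scale into a gain in the exponent. That scale is found by pigeonhole, so no tail assumption is needed.

## 4 The pilot algorithm

The algorithm estimates $q$ and passes the estimate to any influence maximization routine $\mathcal A$.

**Algorithm 1** Pilot$(G,K,T)$

1. Observe attempts until the $T$th success. Let $Z$ be the number of attempts.
2. Set $\hat q=\min\{T/Z,\,2/3\}$.
3. **return** $\mathcal A(G,K,\hat q)$.

The choice of $T$ depends on how fast influence can change. We say that $G$ has *sensitivity at most* $\Gamma$, where $\Gamma\ge1$, if
$$t\,\frac{d}{dt}f_q(S)\le\Gamma\cdot OPT(q)\qquad\text{for all } q\in(0,1)\text{ and all } |S|\le K .$$

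**Proposition 1.** *Let $0<\epsilon<1$. If $\mathcal A$ has ratio $\alpha$ when given the true probability, and $G$ has sensitivity at most $\Gamma$, then Algorithm 1 with $T=\lceil5000\,\Gamma^2/\epsilon^3\rceil$ has ratio $\alpha-\epsilon$.*

*Proof.* The variable $qZ/T$ has mean $1$ and variance at most $1/T$. By Chebyshev's inequality, it is within $\epsilon/(48\Gamma)$ of $1$ with probability at least $1-\epsilon/2$. On this event $|\ln(q/\hat q)|\le\epsilon/(24\Gamma)$. Since $d\ln t/d\ln q\le3$ on $(0,2/3]$, the corresponding values of $\ln t$ differ by some $\Delta\le\epsilon/(8\Gamma)$.

By Grönwall's inequality, $OPT$ grows by a factor of at most $e^{\Gamma s}$ when $\ln t$ grows by $s$. Integrating the sensitivity bound, and using that $OPT$ is increasing, we get for all $|S|\le K$
$$|f_q(S)-f_{\hat q}(S)|\le(e^{\Gamma\Delta}-1)\,OPT(q)\le\tfrac{\epsilon}{4}\,OPT(q).$$
The returned set thus has ratio $\alpha-\epsilon/2$ on this event, and $\alpha-\epsilon$ overall. □

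## 5 Theoretical analysis

We now show that every graph has sensitivity $O(n^{1/2-\gamma})$. The proof repeatedly contracts edges, so we work in a weighted model that is closed under contraction. The symbol $\lesssim$ hides an absolute constant.

**Networks:** A *network* is a finite set of nodes with a weight $\mu_e\ge0$ on each unordered pair $e$. Its *total weight* is $R=\sum_e\mu_e$. *Links* arrive on the pairs according to independent Poisson processes of rates $\mu_e$. Let $\omega_t$ be the multigraph of links that have arrived by time $t$, and let $C(u)$ be the cluster of $u$. Giving each edge of $G$ weight $1$ recovers the cascade with $q=1-e^{-t}$.

For a bounded increasing function $F$ of the multigraph, define
$$\partial F(\omega)=\sum_{g\in\omega}\big(F(\omega)-F(\omega-g)\big),$$
where the sum is over links. We use Mecke's formula (Last and Penrose 2017): for $H\ge0$,
$$\mathbb E\sum_{g\in\omega_t}H(\omega_t-g,g)=t\sum_e\mu_e\,\mathbb E H(\omega_t,e).\tag{1}$$
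In particular, $t\frac d{dt}\mathbb EF(\omega_t)=\mathbb E\,\partial F(\omega_t)$.

Given $\omega_1$, the arrival times are independent and uniform on $[0,1]$. So when time runs backward, each remaining link disappears at rate $1/t$. For an interval $J\subseteq[1/2,1]$ and a set $\mathcal B$ of multigraphs, this gives
$$\mathbb E\Big[\sum_{t\in J}\big(F(\omega_t)-F(\omega_{t-})\big)\mathbf 1_{\mathcal B}(\omega_t)\,\Big|\,\omega_1\Big]=\mathbb E\Big[\int_J\partial F(\omega_t)\mathbf 1_{\mathcal B}(\omega_t)\frac{dt}t\,\Big|\,\omega_1\Big].\tag{2}$$

**Explorations:** An *exploration* of $\omega_t$ reveals the number of links on one pair after another, choosing pairs adaptively. Its *score* is
$$h=(\text{number of links found})-t\cdot(\text{weight revealed}).$$
The score is $t$ times the derivative of the log-likelihood. Hence $\mathbb Eh=0$, and whenever the exploration determines $F$,
$$\mathbb E\,\partial F=\mathbb E[Fh].\tag{3}$$

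We may generate the counts from consecutive intervals, of lengths $t\mu_e$, of a single unit-rate Poisson process $\Pi$. Put $M_x=\sup_{y\le x}|\Pi(y)-y|$. If $t\le1$ and the weight revealed is at most $x$, then $|h|\le M_x$. The maximal form of Bernstein's inequality gives
$$\Pr(M_x\ge z)\le2\exp\Big(-\frac{z^2}{2x+2z}\Big),\qquad\text{and so}\qquad\|M_x\|_4\lesssim\sqrt x\quad(x\ge1).\tag{4}$$

**Volumes:** Give each node a volume $\mathrm{vol}(v)\ge\sum_{e\ni v}\mu_e$, and add volumes over sets. We allow inequality so that volumes can stay fixed when other nodes are deleted.

To explore $C(u)$, process the discovered nodes one at a time, revealing all remaining pairs at each. This reveals weight at most $\mathrm{vol}\,C(u)$. The exploration *truncated at $x$* stops as soon as the discovered nodes have volume greater than $x$. It reveals weight at most $x$, and it either finds all of $C(u)$ or certifies that $\mathrm{vol}\,C(u)>x$.

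### Two terminals

Fix nodes $a$ and $b$. A pair is *split* if its ends lie in different clusters. It is *pivotal* if it is split in $\omega_1$ and its ends lie in $C(a)$ and $C(b)$. The *slope* of the network is
$$I=\frac d{dt}\Pr\big(b\in C(a)\text{ in }\omega_t\big)\Big|_{t=1}=\sum_e\mu_e\Pr(e\text{ is pivotal}).$$
Revealing every pair in (3) and applying Cauchy–Schwarz gives the classical bound $I\le\sqrt R$.

**Theorem 2.** *There are absolute constants $A$ and $c>0$ such that every network of total weight $R$ has slope $I\le AR^{1/2-c}$.*

The plan is to contract the clusters present at time $1-\delta$. The remaining links form a new network whose expected slope is $\delta I$. If the part of it that matters had weight $\delta^2R$, we would recover exactly the square-root bound. We will choose $\delta$ so that this weight is a small fraction of $\delta^2R$, and then use induction.

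Lemma 1 carries out the contraction. Lemma 2 shows that large clusters are rarely fragile, so that the pairs that matter are mostly those that already join two large clusters. Lemma 3 finds a scale at which such pairs are scarce.

**Lemma 1.** *Let $0<\beta<1$. Suppose that every network of total weight $R'\le R_*$ has slope at most $A(R')^\beta$. Consider a network of total weight $R$, and let $\delta\in(0,1]$ satisfy $\delta R\le R_*$. If the numbers $m_e\in[0,1]$ are determined by the arrivals up to time $1-\delta$, then*
$$\mathbb E\sum_e\mu_em_e\mathbf 1[e\text{ pivotal}]\le\frac A\delta\Big(\delta\,\mathbb E\sum_e\mu_em_e\Big)^\beta .$$

*Proof.* Condition on the arrivals up to time $1-\delta$. Divide the later links on $e$ into two independent Poisson groups, with means $\delta\mu_em_e$ and $\delta\mu_e(1-m_e)$. Condition on the second group as well. Contract all conditioned links, merging parallel pairs and discarding loops.

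If $a$ and $b$ are identified, no pair is pivotal. Otherwise, the first groups form a network of total weight at most $\delta\sum_e\mu_em_e\le R_*$. Its slope is the conditional expectation of $\delta\sum_e\mu_em_e\mathbf 1[e\text{ pivotal}]$. Apply the hypothesis and then Jensen's inequality. □

For a scale $k$, we measure how large the cluster of $u$ is by
$$\varphi_u=\min\{\mathrm{vol}\,C(u),k\}/k .$$

**Lemma 2.** *If $k$ exceeds an absolute constant, then in every network and for all $t\le1$,*
$$\mathbb E(\partial\varphi_u)^2\lesssim(k\ln k)\,\mathbb E\varphi_u+k^{-2}.$$

*Proof.* Let $\psi_u=\min\{\mathrm{vol}\,C(u),2k\}/k$, so that $\psi_u\le2\varphi_u$. Let $\Lambda=10\sqrt{k\ln k}$. Apply (3) to the exploration truncated at $2k$, and then use (4):
$$\mathbb E\,\partial\psi_u\le\Lambda\,\mathbb E\psi_u+2\,\mathbb E[M_{2k};M_{2k}>\Lambda]\le\Lambda\,\mathbb E\psi_u+k^{-4}.\tag{5}$$
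We obtain the second moment by applying (5) twice.

A bridge $g$ of $C=C(u)$ divides it into a side $D_g\ni u$ and a side $B_g$. Any two of the sets $B_g$ are nested or disjoint. Call $g$ *near* if $\mathrm{vol}\,D_g<k$. Only near bridges contribute to $\partial\varphi_u$. Moreover,
$$\text{deleting a near bridge }g\text{ lowers }\psi_u\text{ by at least }\min\{\mathrm{vol}\,B_g,k\}/k.\tag{6}$$

Let $\sigma$ be the measure on $C$ that is proportional to volume and has total mass $\varphi_u\le1$. Then $\sigma(X)\le\min\{\mathrm{vol}\,X,k\}/k$ for all $X\subseteq C$. Deleting a near bridge $g$ lowers $\varphi_u$ by $\varphi_u-\mathrm{vol}(D_g)/k\le\sigma(B_g)$. With all sums over near bridges, Cauchy–Schwarz gives
$$(\partial\varphi_u)^2\le\int\Big(\sum_g\mathbf 1_{B_g}\Big)^2d\sigma\le2\sum_g\ \sum_{g':\,B_{g'}\subseteq B_g}\sigma(B_{g'}).$$

Fix $g$, and let $y$ be its end in $B_g$. In $\omega_t-g$, the cluster of $y$ is $B_g$. Each $g'\ne g$ in the inner sum is a near bridge for $y$ in that cluster, because $y\in B_g\setminus B_{g'}\subseteq D_{g'}$. By (6), the inner sum is at most $(\psi_y+\partial\psi_y)(\omega_t-g)$.

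For an ordered pair $(x,y)$, let $\mathcal J_{xy}$ be the event that $x\in C(u)$, $y\notin C(u)$, and $\mathrm{vol}\,C(u)<k$. By (1),
$$\mathbb E(\partial\varphi_u)^2\le2t\sum_{(x,y)}\mu_{xy}\,\mathbb E[\psi_y+\partial\psi_y;\mathcal J_{xy}].$$
Given $C(u)$, the links among the other nodes are unconditioned, so (5) applies to $y$ in that subnetwork. Also $\sum_{(x,y)}\mu_{xy}\mathbf 1_{\mathcal J_{xy}}\le k$. Hence
$$\mathbb E(\partial\varphi_u)^2\le2(1+\Lambda)\,t\sum_{(x,y)}\mu_{xy}\,\mathbb E[\psi_y;\mathcal J_{xy}]+2k^{-3}.$$
Finally, by (1), (6), and (5), in that order,
$$t\sum_{(x,y)}\mu_{xy}\,\mathbb E[\psi_y;\mathcal J_{xy}]=\mathbb E\sum_{g\text{ near}}\frac{\min\{\mathrm{vol}\,B_g,2k\}}k\le2\,\mathbb E\,\partial\psi_u\le4\Lambda\,\mathbb E\varphi_u+2k^{-4}.$$
Combining the last two displays proves the lemma. □

Now take $\mathrm{vol}(v)=\sum_{e\ni v}\mu_e$, so that the total volume is $2R$. For $e=uv$, put $\Phi_e=\varphi_u\varphi_v$. We measure the weight lying between distinct large clusters by
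$$W(t)=\mathbb E\sum_e\mu_e\,\Phi_e(\omega_t)\,\mathbf 1[e\text{ is split in }\omega_t].$$

The usual two-ghost bound is $W(t)\lesssim R/\sqrt k$. The next lemma finds a scale at which this improves by more than a factor $\sqrt{\ln k}$, which is enough to pay for the logarithm in Lemma 2.

**Lemma 3.** *Let $\eta\in(0,1)$, and let $L$ be sufficiently large in terms of $\eta$. Every network of total weight $R>0$ has a scale $k\in[L^4,e^{4L}]$ such that, with $\delta=(kL)^{-1/2}$,*
$$W(t)\lesssim\eta\,\delta R\qquad\text{for all }t\in[1-\delta,1].$$

*Proof.* *Step 1: the two-ghost identity.* Fix $k$ and $t\in[1/2,1]$. Mark each node $v$ independently with probability $1-e^{-\mathrm{vol}(v)/k}$. Let $U$ be the union of the clusters that contain a mark. For a set $X$ of nodes, let $h(X)$ be the number of links touching $X$ minus $t$ times the weight of the pairs touching $X$.

Exploring from the marks reveals exactly the pairs touching $U$, so $\mathbb Eh(U)=0$. A pair joining two different clusters of $U$ carries no link, and it is counted twice in $\sum_{C\subseteq U}h(C)$. The total weight of such pairs is therefore $\big(h(U)-\sum_{C\subseteq U}h(C)\big)/t$.

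Given $\omega_t$, the cluster of $u$ contains a mark with probability between $(1-1/e)\varphi_u$ and $\varphi_u$, independently of the other clusters. Consequently,
$$W(t)\lesssim\mathbb E\sum_C|h(C)|\min\{\mathrm{vol}(C)/k,1\}=2R\,\mathbb EY,\qquad\text{where }Y=\frac{|h(C(o))|}{\max\{\xi,k\}}.\tag{7}$$
Here $o$ is an independent node chosen proportionally to volume, and $\xi=\mathrm{vol}\,C(o)$.

We have $|h(C(o))|\le M_\xi$. On the event $\{\xi>x\}$, this gives $Y\le\sum_{i\ge0}M_{2^{i+1}x}/(2^ix)$. So (4) yields, for $x\ge1$,
$$\|Y\mathbf 1[\xi\le x]\|_4\lesssim\frac{\sqrt x}k,\qquad\|Y\mathbf 1[\xi>x]\|_4\lesssim\frac1{\sqrt x},\qquad\|Y\|_4\lesssim\frac1{\sqrt k}.\tag{8}$$
The third bound follows from the first two with $x=k$.

*Step 2: choosing the scale.* Consider $k=L^{4j}$ for integers $1\le j\le L/\ln L$. The intervals $(k/L^2,kL^2]$ are disjoint. So for large $L$, one of them satisfies, at time $1$,
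$$\Pr\nolimits_1(k/L^2<\xi\le kL^2)\le L^{-0.9}.$$
Fix this $k$. Put $x_1=(\eta\delta)^{-2}=kL/\eta^2$, which is at most $kL^2$ for large $L$. Let $\mathcal M$ be the event $\{k/L^2<\xi\le x_1\}$.

*Step 3: moving to time $t$.* The exploration from $o$ truncated at $x_1$ determines $\mathcal M$. Let $Q$ be the likelihood ratio of its outcome at time $t$ against time $1$. A revealed pair with weight $\mu$ and $j$ links contributes the factor $t^je^{(1-t)\mu}$ to $Q$. At time $1$, the tenth moment of this factor is
$$\exp\big(\mu(t^{10}-1+10(1-t))\big)\le\exp\big(45\mu(1-t)^2\big).$$
So $Q^{10}\exp(-45(1-t)^2\cdot\text{weight revealed})$ is a supermartingale along the exploration. For $t\in[1-\delta,1]$, it follows that $\mathbb E_1Q^{10}\le e^{45\delta^2x_1}=e^{45/\eta^2}$. By Hölder's inequality,
$$\Pr\nolimits_t(\mathcal M)\le(\mathbb E_1Q^{10})^{1/10}\Pr\nolimits_1(\mathcal M)^{9/10}\le e^{5/\eta^2}L^{-0.81}.$$

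Now split $\mathbb EY$ according to whether $\xi\le k/L^2$, or $\mathcal M$ holds, or $\xi>x_1$. Use (8), with Hölder's inequality on the middle part:
$$\mathbb EY\lesssim\frac1{L\sqrt k}+\frac{\Pr_t(\mathcal M)^{3/4}}{\sqrt k}+\eta\delta\le\delta\big(L^{-1/2}+e^{4/\eta^2}L^{-0.1}+\eta\big).$$
For large $L$, the right side is at most $3\eta\delta$. The lemma follows from (7). □

*Proof of Theorem 2.* **Constants.** We will fix a small absolute constant $\eta$ at the end. Given $\eta$, choose $L\ge\max\{4,1/\eta\}$ large enough for Lemmas 2 and 3, and put $k_*=e^{4L}$. Choose $c\in(0,1/20]$ with $(k_*L)^c\le2$. Set
$$\beta=\tfrac12-c,\qquad R_0=2k_*,\qquad A=R_0^{\,c}.$$
None of the implied constants below depends on $\eta$, $L$, or $c$.

**Induction.** For $R\le R_0$, we have $I\le\sqrt R\le AR^\beta$. Suppose the bound holds up to total weight $R_*\ge R_0$. It suffices to prove it for a network with $R_*<R\le2R_*$.

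Attach a new pendant node to each of $a$ and $b$, by a pair of weight $k_*$. The slope is unchanged, and the total weight is now at most $2R$. Take $k$ and $\delta$ from Lemma 3 for this enlarged network. Then $\delta^{-2c}\le2$. Also $\delta\le1/4$, so Lemma 1 applies with $\delta$ or any smaller value. Because of the pendant pairs, $\varphi_a=\varphi_b=1$. Thus a pivotal pair has $\Phi_e(\omega_1)=1$, and it is split at all times up to $1$.

**Decomposing a pivotal pair.** We divide the growth of $\Phi_e$ according to when it happens. For $i\ge0$, put $\delta_i=2^{-i}\delta$. For $i\ge1$, put
$$J_i=(1-2\delta_i,\,1-\delta_i],\qquad\theta_i=\frac{2^{i/2}}{10\,\delta}.$$
The intervals $J_i$ partition $(1-\delta,1)$. Write $\Delta_t\Phi_e=\Phi_e(\omega_t)-\Phi_e(\omega_{t-})$, and define
$$\begin{aligned}
m_e^0&=\Phi_e(\omega_{1-\delta})\,\mathbf 1[e\text{ split in }\omega_{1-\delta}],\\
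m_e^i&=\sum_{t\in J_i}\Delta_t\Phi_e\;\mathbf 1[e\text{ split in }\omega_t,\ \partial\Phi_e(\omega_t)>\theta_i]\qquad(i\ge1),\\
r_e&=\sum_{i\ge1}\sum_{t\in J_i}\Delta_t\Phi_e\;\mathbf 1[\partial\Phi_e(\omega_t)\le\theta_i].
\end{aligned}$$
Each $m_e^i$ lies in $[0,1]$ and is determined by the arrivals up to time $1-\delta_i$. If $e$ is pivotal, then almost surely $r_e+\sum_{i\ge0}m_e^i=1$. By (2),
$$\mathbb E[r_e\mid\omega_1]\le\sum_{i\ge1}2\delta_i\theta_i=\frac15\sum_{i\ge1}2^{-i/2}<\frac12 .$$
Being pivotal depends only on $\omega_1$. Therefore
$$I\le2\sum_{i\ge0}\mathbb E\sum_e\mu_em_e^i\,\mathbf 1[e\text{ pivotal}].\tag{9}$$

**The weight of each part.** We claim that
$$\mathbb E\sum_e\mu_em_e^i\lesssim2^{-3i/2}\,\eta\,\delta R\qquad(i\ge0).\tag{10}$$
For $i=0$, this is Lemma 3.

For $i\ge1$, suppose that $e=uv$ is split. Each link affects at most one of the two clusters, so $\partial\Phi_e=\varphi_v\,\partial\varphi_u+\varphi_u\,\partial\varphi_v$. Hence
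$$(\partial\Phi_e)^2\le2\varphi_v(\partial\varphi_u)^2+2\varphi_u(\partial\varphi_v)^2 .$$
For the first term, condition on $C(v)$ and apply Lemma 2 to $u$ in the network on the remaining nodes. Treat the second term symmetrically. We have $k\ln k\le4kL=4\delta^{-2}$ and $k^{-2}\le\eta$. So for $t\in[1-\delta,1]$, Lemma 3 gives
$$\mathbb E\sum_e\mu_e\,\big(\partial\Phi_e(\omega_t)\big)^2\,\mathbf 1[e\text{ split in }\omega_t]\lesssim\delta^{-2}W(t)+Rk^{-2}\lesssim\frac{\eta R}\delta .$$
Now apply (2), using $\partial\Phi_e\,\mathbf 1[\partial\Phi_e>\theta_i]\le(\partial\Phi_e)^2/\theta_i$. The left side of (10) is $\lesssim(\delta_i/\theta_i)\,\eta R/\delta$, which proves the claim.

**Conclusion.** Apply Lemma 1 with $\delta_i$ to the $i$th term of (9), and insert (10):
$$I\lesssim A\sum_{i\ge0}\frac{2^i}\delta\big(2^{-5i/2}\eta\,\delta^2R\big)^\beta=AR^\beta\,\eta^\beta\,\delta^{-2c}\sum_{i\ge0}2^{i(1-5\beta/2)}.$$
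Since $\beta\ge0.45$, the series is at most $\sum_i2^{-i/8}$. Since $\delta^{-2c}\le2$, we obtain $I\lesssim\eta^{0.45}AR^\beta$. Choose $\eta$ small enough to cancel the implied constant. Then $I\le AR^\beta$, which completes the induction. □

The total weight can be replaced by the number of nodes, which matters for dense graphs.

**Corollary 1.** *Every network on $n$ nodes has slope at most $2An^{1/2-c}$. Hence, in the cascade on $G$, every node $w$ and seed set $S$ satisfy*
$$t\,\frac d{dt}\Pr(S\text{ influences }w)\le2An^{1/2-c}.$$

*Proof.* The weight of the split pairs is the rate at which clusters merge. This weight decreases with time, and there are fewer than $n$ mergers. Its expectation at time $1/2$ is therefore at most $2n$. Every pivotal pair is split at time $1/2$. Apply Lemma 1 and Theorem 2 with $\delta=1/2$ and $m_e=\mathbf 1[e\text{ split in }\omega_{1/2}]$.

The second statement is trivial if $w\in S$ or $S=\emptyset$. Otherwise, give each edge of $G$ weight $t$, contract $S$ to the terminal $a$, and take $b=w$. □

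Three consequences lie outside influence maximization.

*Amplification.* Suppose a two-terminal graph has a connection probability that rises from $1/4$ to $3/4$ between $q=1/2-1/m$ and $q=1/2+1/m$. Then it has $\Omega(m^{2+4c})$ nodes and edges.

*Crossings.* For $q$ bounded away from $0$ and $1$, the probability of crossing a box of side $\ell$ in $\mathbb Z^d$ has derivative $O(\ell^{d/2-cd})$. For bond percolation, this strictly improves the exponent $d/2$ of Chayes et al. (1986) in every dimension.

*Noise sensitivity.* At $q=1/2$, let $\iota_1\ge\iota_2\ge\cdots$ be the probabilities that the individual edges are pivotal. Lemma 1 with $\delta=1$, applied to the first $j$ edges, gives $\iota_j=O(j^{-1/2-c})$. So along any sequence of graphs, $\iota_1\to0$ forces $\sum_j\iota_j^2\to0$. Benjamini, Kalai, and Schramm (1999) proved that the latter condition implies noise sensitivity.

### General case: arbitrary seed sets

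Summing Corollary 1 over $w$ bounds the change in influence relative to $n$. Proposition 1 needs a bound relative to $OPT$, which may be much smaller. When $OPT$ is small, however, all clusters are small, and the classical argument already gains a power of $n$. We use the following result.

**Lemma 4** (Hutchcroft 2021, Theorem 2.2). *Let $X$ be the number of nodes in the largest cluster under independent bond percolation on a finite graph. Let $m_*$ be the least integer $m\ge0$ with $\Pr(X\ge m)\le1/e$. Then $\Pr(X\ge\lambda m_*)\le e^{-\lambda/9}$ for all $\lambda\ge1$.*

**Theorem 3.** *Let $\gamma=c/6$. For every $K$, every undirected graph on $n$ nodes has sensitivity $O(n^{1/2-\gamma})$, with an absolute implied constant. Consequently, if $\mathcal A$ has ratio $\alpha$ when $q$ is known, then Algorithm 1 has ratio $\alpha-\epsilon$ with pilot size $O(n^{1-2\gamma}/\epsilon^3)$.*

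*Proof.* Fix $q$ and a nonempty set $S$ with $|S|\le K$. Let $\chi=\max_vf_q(\{v\})$, so that $1\le\chi\le OPT(q)$.

If $\chi\ge n^{1-4c/5}$, then summing Corollary 1 over $w$ gives
$$t\,\frac d{dt}f_q(S)\le2An^{3/2-c}\le2An^{1/2-c/5}\,OPT(q).$$

Now suppose that $\chi<n^{1-4c/5}$. We have $\mathbb EX^2\le\sum_vf_q(\{v\})\le n\chi$, so Markov's inequality gives $m_*\le3\sqrt{n\chi}$. Put
$$k=100\sqrt{n\chi}\,\ln n,\qquad\Lambda=4\sqrt{k\ln n}.$$
Lemma 4 gives $\Pr(X\ge k)\le n^{-3}$, and (4) gives $\Pr(M_k\ge\Lambda)\le2n^{-4}$.

Give each edge rate $t$, and run the network for one unit of time. Explore $C(w)$ by examining only edges that lead from a discovered node to an undiscovered one. Watch each such edge until its first arrival or until time $1$. Multiplying the watched durations by $t$ and concatenating them yields an initial segment $[0,y]$ of a unit-rate Poisson process $\Pi$, with $\Pi(y)=|C(w)|-1$.

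As in (3), the score is $h=\Pi(y)-y$, and
$$t\,\frac d{dt}\Pr(S\text{ influences }w)=\mathbb E[h;\,S\text{ influences }w].$$
We always have $h\le n$. If $X<k$, then either $h\le0$ or $y<\Pi(y)<k$, and in both cases $h\le M_k$. The expectation is therefore at most
$$\Lambda\Pr(S\text{ influences }w)+n\,(n^{-3}+2n^{-4}).$$
Sum over $w$ and use $f_q(S)\ge1$:
$$t\,\frac d{dt}f_q(S)\le(\Lambda+1)f_q(S)\lesssim n^{1/2-c/5}(\ln n)\,OPT(q).$$

In both cases the sensitivity is $O(n^{1/2-c/6})$. Proposition 1 gives the bound on the pilot size. □

With greedy seed selection as $\mathcal A$, the ratio is $1-1/e-\epsilon$. With exhaustive search it is $1-\epsilon$. Theorems 1 and 3 place the worst-case pilot size for near-optimal seeding between $n^{2/3}$ and $n^{1-2\gamma}$, up to constant factors. On every undirected network, then, the propagation probability can be learned well enough by activating a polynomially small fraction of the population.
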